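\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Kraft Inequality for Batch Learning:\\ The Learnability Measure of an Arbitrary Hypothesis Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequential prediction with log-loss, Shtarkov's sum gives the min-max regret of every hypothesis class, and Kraft's inequality tells which non-uniform regret bounds can be attained.
We establish counterparts of both facts for batch learning of individual data under the leave-one-out criterion.
For every class, the min-max regret, maximized over sub-samples, is between $0.72$ and $5.83$ times an explicit quantity: a Shtarkov sum in which the maximized likelihood is replaced by its geometric mean with a product distribution.
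The same sum characterizes, up to a constant factor, all hypothesis-dependent regret bounds, and an iterated normalized maximum likelihood learner attains them.
For bounded regression classes, however over-parameterized, this yields a local learnability measure together with a converse.
For finite label sets, we show that the regret per sample is $O(1/N)$ if and only if the class has finite Hellinger doubling dimension, uniformly over the features.
We prove that this holds for every real-analytic model on a compact domain, including deep networks with analytic activations, while it fails for a single ReLU unit.
\end{abstract}

\section{Introduction} \label{sec:intro}
Counting parameters is a poor guide to whether a model generalizes.
Bibas, Fogel and Feder \cite{BFF} made this concrete for linear regression.
They computed the regret of the Predictive Normalized Maximum Likelihood (pNML) learner, and found that it can be small even when the parameters outnumber the samples.
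They conjectured that other over-parameterized classes are also locally learnable.
Behind this conjecture lies a general question: what is the learnability measure of an arbitrary class, when nothing is assumed about the data?

We first recall the framework.
A hypothesis class is a family $\{p_\theta(y|x),\ \theta\in\Theta\}$ of conditional distributions of a label given a feature.
A learner assigns a distribution $q$ to an unknown label and pays $-\log q(y)$.
In the individual setting the pairs $(x_i,y_i)$, $i=1,\dots,N$, are arbitrary, and the learner is compared with the hypothesis that fits all of them best.
The likelihood of this reference is
\begin{equation}
\hat p(y^N)=\sup_\theta\prod_{i=1}^N p_\theta(y_i|x_i).
\end{equation}
If the labels are predicted one after another, the min-max regret is $\log\sum_{y^N}\hat p(y^N)$ \cite{Shtarkov}.
This quantity charges the learner for its early rounds.
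It grows like $\log N$ for smooth parametric classes, and it is infinite for linear regression.

For batch learning, Fogel and Feder \cite{FF18} proposed the leave-one-out regret, where each label is predicted from all the others.
They left its min-max solution as an open problem.
They also asked, for the pNML, which conditions on a class give a regret of $O(1/N)$ on all individual data.
They later showed that the pNML can fail on simple learnable classes, and evaluated the leave-one-out regret in several special cases \cite{FF25}.
We therefore study these questions for the best possible learner.

We make three contributions.
The first and principal one is a characterization that holds for every class.
Let
\begin{equation} \label{eq:Gamma}
\Gamma(x^N)=\max_{S\subseteq[N]}\ \sup_{q=\prod_{i\in S}q_i}\ 2\log\sum_{y_S}\sqrt{q(y_S)\,\hat p(y_S)},
\end{equation}
where $q$ runs over product distributions.
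Let $\bar R(x^N)$ be the largest min-max total leave-one-out regret over sub-samples of $x^N$. Then
\begin{equation} \label{eq:main}
0.72\,\Gamma(x^N)\le \bar R(x^N)\le 5.83\,\Gamma(x^N).
\end{equation}
No convexity, smoothness, entropy condition or bound on likelihood ratios is needed.
More generally, a Kraft-type inequality decides, up to a constant factor, whether a regret bound $c(\theta)$ can be guaranteed against all $\theta$ at once.
This is the relevant form for over-parameterized classes, whose worst-case regret may be linear in $N$.

The second contribution is the evaluation of this inequality for nonlinear regression with bounded predictions.
The regret against $\theta$ is governed by how much the class gains by refitting, after noise is added to the predictions of $\theta$.
This gives a precise form of local learnability, and its converse.

The third is a geometric condition that is necessary and sufficient for a regret of $O(1/N)$ per sample on a finite label set.
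We verify it for all real-analytic models on compact domains, whatever their singularities.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:def} fixes the definitions.
The three contributions are proved in Sections \ref{sec:eval}, \ref{sec:reg} and \ref{sec:classes}.
Section \ref{sec:examples} applies them to linear regression and neural networks, and Section \ref{sec:concl} concludes.

\section{Related Works} \label{sec:related}
\textbf{Individual Batch Learning.}
The closest work is \cite{FF25}.
It finds the per-sample regret $(m-1)/N+o(1/N)$ for the multinomial on $m$ symbols.
For classes built from partitions of VC dimension $d$ it gives an upper bound of order $d\log N/N$, which is tight for some of these classes.
Leave-one-out bounds for specific families go back to \cite{FW}.
Mourtada and Ga\"iffas \cite{MG} analyze a pNML-type learner for Gaussian and logistic models.
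Recent leave-one-out results include multiplicative oracle inequalities \cite{QX} and optimal bounds for finite classes with bounded losses \cite{GQ}.
To our knowledge, no earlier result determines the leave-one-out log-loss regret of each given class.

\textbf{Local Complexity.}
For i.i.d.\ data from the model, Le Cam \cite{LeCam} and Birg\'e \cite{Birge} bound the Hellinger risk by a metric dimension.
Bounds for log-loss usually pass through sequential prediction \cite{YB,BFR}, which costs a logarithm for parametric classes.
Localized bounds are known for mixtures and other convex density classes \cite{CLMQZ}, and for square loss \cite{LRS,MVZ}.
Shtarkov-type integrals serve as upper bounds on excess risk in \cite{GM}, and capacity formulas for misspecified stochastic data are given in \cite{VF}.
The measure in Section \ref{sec:reg} is a penalized Gaussian version of the offset complexity of \cite{LRS}, and it is related to covariance penalties \cite{Efron}.
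For sequential prediction, achievable non-uniform bounds are studied in \cite{FRS}, and the Gaussian Shtarkov integral is characterized in \cite{Mourtada}.

\textbf{Singular Models.}
Watanabe \cite{Watanabe} derives $1/N$ asymptotics for analytic models, for a fixed data distribution and under a condition that ties this distribution to the model.
Our bound is uniform over all features and labels, but it does not identify the constant.

\textbf{Techniques.}
Our learner combines progressive averaging \cite{YB} with geometrically growing epochs \cite{HK}.
Mixing the comparator with the learner's own prediction is used, for another purpose, in \cite{HZC}.
The envelope step in Section \ref{sec:classes} parallels the bound of the disagreement coefficient by the star number \cite{HY}.
Treating ratios of Taylor coefficients as new variables is a device from \cite{DvdD}.

\section{Individual Batch Learning: Formal Problem Definition} \label{sec:def}
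The label set is either countable, in which case integrals denote sums, or it is $\mathbb R$ and $p_\theta(\cdot|x)=\mathcal N(f_\theta(x),1)$.
Any other known noise variance is handled by rescaling.
Logarithms are natural.
Fix the features $x^N$.
For $S\subseteq[N]$ write $p_\theta(y_S)=\prod_{i\in S}p_\theta(y_i|x_i)$ and $\hat p(y_S)=\sup_\theta p_\theta(y_S)$.

A learner on $S$ knows the features, and assigns a density $q(\cdot|i,y_{S\setminus i})$ to each label given the others.
The min-max total regret is
\begin{equation}
R(x_S)=\inf_q\ \sup_{y_S:\,\hat p(y_S)>0}\ \log\frac{\hat p(y_S)}{\prod_{i\in S}q(y_i|i,y_{S\setminus i})}.
\end{equation}
By Jensen's inequality, averaging over permutations makes a learner symmetric in its training set at no cost.
Hence $R(x^N)/N$ is the regret studied in \cite{FF18,FF25}.
We also write
\begin{equation}
\bar R(x^N)=\max_{S\subseteq[N]}R(x_S),\qquad R_N=\sup_{x^N}\bar R(x^N),\qquad R_\infty=\sup_N R_N.
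\end{equation}
A regret of $O(1/N)$ per sample on all data means that $R_\infty<\infty$.

The maximum over $S$ removes accidents of the sample size.
For example, the class of binary labelings of even parity has $R(x^N)=0$, but regret $(N-1)\log2$ once any point is deleted.
Suppose, on the other hand, that all hypotheses agree at some feature, as they do at $x=0$ in linear regression.
Padding a sample with this feature cannot decrease $R$, as one sees by drawing the added labels from the common distribution.
In that case $R_N$ is simply $\sup_{x^N}R(x^N)$.

To describe local learnability we let the regret depend on the comparator.
A function $c:\Theta\to[0,\infty]$ is \emph{achievable} on $x^N$ if for every $S\subseteq[N]$ some learner satisfies
\begin{equation} \label{eq:achievable}
\prod_{i\in S}q(y_i|i,y_{S\setminus i})\ge e^{-c(\theta)}\,p_\theta(y_S)\qquad\text{for all }\theta\text{ and }y_S.
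\end{equation}
Thus $\bar R(x^N)$ is the infimum of the achievable constants.
Our aim is to describe all achievable functions.

\section{Regret Evaluation} \label{sec:eval}
We begin with the exact min-max learner for finite label sets.
Shtarkov's learner is the distribution proportional to $\hat p$.
In batch learning it is the pseudo-likelihood that must be proportional to $\hat p$.
This extends the equalizer property found in \cite{FF25} for multinomial and deterministic classes.
Call two label sequences adjacent if they differ in one coordinate.

\begin{proposition} \label{prop:exact}
Let the label set be finite.
Each connected component $\Omega$ of $\{\hat p>0\}$ carries a strictly positive distribution $P$ such that, for a constant $R_\Omega$,
\begin{equation} \label{eq:pseudo}
\prod_{i=1}^N P(y_i|y_{[N]\setminus i})=e^{-R_\Omega}\,\hat p(y^N),\qquad y^N\in\Omega.
\end{equation}
These conditionals form a min-max learner, and $R(x^N)=\max_\Omega R_\Omega$.
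\end{proposition}
\begin{IEEEproof}
Let $P$ maximize the continuous function $J(P)=\sum_iH(Y_i|Y_{[N]\setminus i})+\E\log\hat p(Y^N)$ over distributions on $\Omega$.
Suppose that $P$ vanishes at a point of $\Omega$ adjacent to its support.
Mixing in a mass $\epsilon$ at that point raises $J$ by at least $\epsilon\log(1/\epsilon)-O(\epsilon)$, which is impossible.
By connectedness, $P>0$ on $\Omega$.
Therefore $\partial J/\partial P(y^N)=\log\hat p(y^N)-\sum_i\log P(y_i|y_{[N]\setminus i})$ is constant on $\Omega$, which is (\ref{eq:pseudo}).
Averaging under $P$ shows that $R_\Omega=J(P)$.
A pair $(i,y_{[N]\setminus i})$ is compatible with at most one component, so the conditionals define a single learner.
Finally, the average regret of any learner under $P$ is at least $J(P)$.
\end{IEEEproof}

Equation (\ref{eq:pseudo}) is implicit and does not reveal the size of the regret.
To obtain an explicit criterion, define for $0<\alpha<1$ the Kraft sum
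\begin{equation} \label{eq:kraft}
K_\alpha(c)=\max_{\emptyset\ne S\subseteq[N]}\ \sup_{q=\prod_{i\in S}q_i}\ \int q(y_S)^{1-\alpha}\sup_\theta\left[p_\theta(y_S)^\alpha e^{-c(\theta)}\right]dy_S .
\end{equation}

\begin{theorem}[Kraft inequality for batch learning] \label{thm:kraft}
For every class, every $x^N$, every $c:\Theta\to[0,\infty]$ and every $0<\alpha<1$:
\begin{itemize}
\item[(a)] If $c$ is achievable, then $K_\alpha\big(c\log\frac1{1-\alpha}\big)\le1$.
\item[(b)] If $K_\alpha(c)\le1$, then $c/(1-\sqrt{1-\alpha})^2$ is achievable. In particular, so is $4c/\alpha^2$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of (a)]
We reveal the labels in random order, predicting the first ones with $q$ and the remaining fraction $\alpha$ with the batch learner.
Fix $S$ of size $m$ and a product density $q$.
For $T\subseteq S$ let $q^T$ be a learner that satisfies (\ref{eq:achievable}) on $T$.
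Let $a_t$ be the length of $[t-1,t]\cap[(1-\alpha)m,m]$, so that
\[
\sum_{t=1}^m a_t=\alpha m,\qquad \sum_{t=1}^m\frac{a_t}{t}\le\int_{(1-\alpha)m}^m\frac{du}{u}=\log\frac1{1-\alpha}.
\]
For an ordering $\pi$ of $S$ put $T_t=\{\pi_1,\dots,\pi_t\}$ and
\[
Q_\pi(y_S)=\prod_{t=1}^m q_{\pi_t}(y_{\pi_t})^{1-a_t}\,q^{T_t}(y_{\pi_t}|\pi_t,y_{T_{t-1}})^{a_t}.
\]
By H\"older's inequality each factor has integral at most one in $y_{\pi_t}$, so $\int Q_\pi\le1$.
The geometric mean $Q=\exp(\E_\pi\log Q_\pi)$ over a uniform $\pi$ is at most the arithmetic mean, so $\int Q\le1$ as well.
Given $T_t$, the index $\pi_t$ is uniform in $T_t$.
Hence (\ref{eq:achievable}) gives
\[
\E_\pi\log q^{T_t}(y_{\pi_t}|\pi_t,y_{T_{t-1}})\ge\frac{\log p_\theta(y_S)}{m}-\frac{c(\theta)}{t}.
\]
Summing over $t$, we get $\log Q\ge(1-\alpha)\log q+\alpha\log p_\theta-c(\theta)\log\frac1{1-\alpha}$ for every $\theta$.
\end{IEEEproof}

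\begin{IEEEproof}[Proof of (b)]
The hypothesis is inherited by sub-samples, so it suffices to build a learner on $[N]$.
We may assume that $c$ is finite somewhere.
Put
\[
\beta=\sqrt{1-\alpha},\qquad m_j=\lfloor N(1-\beta)\beta^j\rfloor+1\quad(j\ge0),
\]
and let $J$ be the first index with $m_J=1$.
Since $\sum_{j<J}(m_j-1)<N$, an ordering of the $N-1$ training indices contains consecutive disjoint blocks $B_{J-1},\dots,B_0$ with $|B_j|=m_j-1$.
For $j=J,\dots,0$ we define a density $q^j_i$ for every $i\notin B_j\cup\dots\cup B_{J-1}$.
It depends only on these blocks and their labels.

\emph{Initialization.}
Let $g_i(y)=\sup_\theta p_\theta(y|x_i)e^{-c(\theta)/\alpha}$.
For $S=\{i\}$ the supremum over $q$ in (\ref{eq:kraft}) equals $(\int g_i)^\alpha$.
So $\int g_i\le1$, and $q_i^J=g_i/\int g_i$ satisfies $q_i^J\ge g_i$.

\emph{Update.}
Given $q^{j+1}$ and $i$, let $T=B_j\cup\{i\}$, and let $Q_T$ be the density proportional to
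\begin{equation} \label{eq:update}
\prod_{l\in T}q^{j+1}_l(y_l)^{1-\alpha}\ \sup_\theta\left[p_\theta(y_T)^\alpha e^{-c(\theta)}\right].
\end{equation}
The normalization factor is at most $K_\alpha(c)\le1$.
Let $q^j_i$ be the average, over $t=0,\dots,m_j-1$, of the conditional density of $y_i$ under $Q_T$ given the labels of the first $t$ members of $B_j$.
For countable labels, a distribution left undefined by a zero denominator is chosen arbitrarily.
For Gaussian labels all marginals of (\ref{eq:update}) are positive and finite, since the densities $p_\theta$ are bounded and $K_\alpha(c)\le1$ covers the subsets of $T$.

\emph{Output.}
The learner predicts with $q_i^0$, averaged over all orderings of the training indices.

To bound the regret, fix $y^N$ and $\theta$ with $e^{-c(\theta)}p_\theta(y^N)>0$.
Draw the test index $I$ and the ordering uniformly, and set
\[
\rho_j=\E\log\frac{p_\theta(y_I|x_I)}{q^j_I(y_I)}.
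\]
Then $\rho_J\le c(\theta)/\alpha$.
For $j<J$, condition on $B_{j+1},\dots,B_{J-1}$ and on the set $T=B_j\cup\{I\}$.
This fixes $Q_T$.
The first $t$ members of $B_j$ followed by $I$ are then distributed as the first $t+1$ members of a uniform ordering of $T$.
Jensen's inequality and the chain rule give
\begin{equation}
\rho_j\le\frac1{m_j}\E\log\frac{p_\theta(y_T)}{Q_T(y_T)}\le(1-\alpha)\rho_{j+1}+\frac{c(\theta)}{m_j}.
\end{equation}
The second step uses (\ref{eq:update}), and the fact that each entry of $(B_j,I)$ is uniform outside the earlier blocks.
Since $m_j=1$ for $j\ge J$, and $m_j\ge N(1-\beta)\beta^j$ for all $j$,
\[
\rho_0\le c(\theta)\sum_{j\ge0}\frac{\beta^{2j}}{m_j}\le\frac{c(\theta)}{N(1-\beta)^2}.
\]
By Jensen's inequality the total regret of the averaged learner is at most $N\rho_0$.
\end{IEEEproof}

Taking $\alpha=1/2$ and a constant $c$, and noting that $\Gamma=2\log K_{1/2}(0)\ge0$, we obtain (\ref{eq:main}).

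\begin{corollary} \label{cor:main}
For every class and every $x^N$,
\[
\frac{\Gamma(x^N)}{2\log2}\le\bar R(x^N)\le(3+2\sqrt2)\,\Gamma(x^N).
\]
\end{corollary}

By the Cauchy--Schwarz inequality, $\Gamma$ is at most Shtarkov's regret.
The factor $\sqrt q$ discounts the hypotheses that the data can tell apart from $q$.
A batch learner therefore pays only for the richest neighborhood in the class, whereas a sequential learner pays for the whole class.

\section{Regression with Regularization} \label{sec:reg}
We now evaluate the Kraft sum for $p_\theta(\cdot|x)=\mathcal N(f_\theta(x),1)$, assuming only that $|f_\theta(x_i)|\le A$ for some $A>0$.
The labels are arbitrary real numbers.
Let $s=4+12A$, and let $\psi:\Theta\to[0,\infty)$ be any regularizer.
Define
\begin{equation} \label{eq:G}
G_\psi(\theta)=\max_{\emptyset\ne S\subseteq[N]}\E\sup_{\vartheta\in\Theta}\left[\frac{\ip{\xi}{f_\vartheta-f_\theta}}{s}-\frac{\|f_\vartheta-f_\theta\|^2}{2s^2}-\psi(\vartheta)+\psi(\theta)\right],
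\end{equation}
where $f_\theta=(f_\theta(x_i))_{i\in S}$ and $\xi$ is a standard Gaussian vector.
This measure has a simple meaning.
Create artificial labels $\tilde y=f_\theta+s\xi$, and minimize $\|\tilde y-f_\vartheta\|^2/(2s^2)+\psi(\vartheta)$ over $\vartheta$.
The expectation in (\ref{eq:G}) is the mean improvement over $\vartheta=\theta$.
As with the pNML, learnability is measured by refitting to labels that were not observed.

\begin{theorem} \label{thm:reg}
\begin{itemize}
\item[(a)] For every $\psi$, the function $\frac{s^4}{4}G_\psi$ is achievable.
\item[(b)] For every finite achievable $c$ there is a $\psi$ with $G_\psi\le4\log(2s)\,c$, namely $\psi=4\log(2s)\,c$.
\end{itemize}
In particular, $\frac{1}{4\log(2s)}\sup_\theta G_0(\theta)\le\bar R(x^N)\le\frac{s^4}{4}\sup_\theta G_0(\theta)$.
\end{theorem}

We use two standard facts \cite{BLM}.
The first is the variational formula $\log\E_Qe^H=\sup_P[\E_PH-\KL(P\|Q)]$.
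The second is Talagrand's transport inequality: any $Z\sim P$ can be coupled with a standard Gaussian $\xi$ so that $\E\|Z-\xi\|^2\le2\KL(P\|\mathcal N(0,I))$.
In dimension one the monotone coupling has this property.
Since $\ip Zt-\|t\|^2/2\le\ip\xi t+\|Z-\xi\|^2/2$, the two facts imply a form of Vitale's inequality \cite{Vitale}: for finitely many vectors $t_k$ and numbers $a_k$,
\begin{equation} \label{eq:vitale}
\log\E\exp\max_k\left[\ip\xi{t_k}-\tfrac12\|t_k\|^2+a_k\right]\le\E\max_k\left[\ip\xi{t_k}+a_k\right].
\end{equation}

\begin{IEEEproof}[Proof of (a)]
Put $\kappa=1+3A=s/4$ and $\alpha=1/(4\kappa^2)$, so that $4/\alpha^2=s^4/4$.
By Theorem \ref{thm:kraft}(b) it suffices to show $K_\alpha(G_\psi)\le1$.
Fix $S$ and $q$.
A supremum of continuous functions on $\mathbb R^S$ equals the supremum over a countable subfamily.
By monotone convergence we may thus restrict $\theta$ in (\ref{eq:kraft}) to a finite set $\Theta_0$.

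Let $K$ be the resulting integral and $P$ the normalized integrand.
Let $Y\sim P$, and let $\theta=\theta(Y)$ attain the maximum in the integrand.
Put $m=\E f_\theta$ and $u=f_\theta-m$.
The definition of $P$ gives
\[
\log K=-(1-\alpha)\KL(P\|q)-\alpha\KL(P\|\mathcal N(m,I))+\alpha\E\left[\ip{Y-m}{u}-\tfrac12\|u\|^2\right]-\E G_\psi(\theta).
\]
By H\"older's inequality $P$ has all moments, so both divergences are finite.
Let $P_i$ be the marginals of $P$, and put $\tau=\KL(P\|\prod_iP_i)$ and $\delta=\sum_i\KL(P_i\|\mathcal N(m_i,1))$.
The first divergence above is at least $\tau$, and the second equals $\tau+\delta$.

Write $Y_i-m_i=\xi_i+\Delta_i$, where $\xi_i$ is the monotone function of $Y_i$ that is standard Gaussian.
Then $\E\|\Delta\|^2\le2\delta$.
Let $b_i$ be $\Delta_i$ clipped to $[-A,A]$, and put $\bar b=b-\E b$ and $U=\xi+\bar b$.
Since $|u_i|\le2A$,
\[
(\Delta_i-b_i)u_i\le2A(|\Delta_i|-A)_+\le\Delta_i^2/2.
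\]
Together with $\E u=0$, this gives $\E\ip{Y-m}{u}\le\delta+\E\ip Uu$. Hence
\begin{equation} \label{eq:logK}
\log K\le-\tau+\alpha\E\left[\ip Uu-\tfrac12\|u\|^2\right]-\E G_\psi(\theta).
\end{equation}

Let $\theta'$ be an independent copy of $\theta$, and define
\[
H_{\theta'}(U)=\max_{\vartheta\in\Theta_0}\left[\alpha\ip{U}{f_\vartheta-f_{\theta'}}-\frac\alpha4\|f_\vartheta-f_{\theta'}\|^2-\psi(\vartheta)+\psi(\theta')\right].
\]
We have $\E\ip{U}{f_\theta-f_{\theta'}}=\E\ip Uu$ and $\E\|f_\theta-f_{\theta'}\|^2=2\E\|u\|^2$.
The choice $\vartheta=\theta$ therefore shows that the middle term of (\ref{eq:logK}) is at most $\E H_{\theta'}(U)$.
For each fixed $\theta'$, the variational formula gives
\begin{equation} \label{eq:DV}
\E_PH_{\theta'}(U)-\tau\le\log\E_{\prod_iP_i}e^{H_{\theta'}(U)}.
\end{equation}

Under $\prod_iP_i$ the vector $\xi$ is standard Gaussian, and $\bar b$ has independent centered coordinates in $[-2A,2A]$.
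In convex order, $\bar b$ is dominated by $2A$ times a vector of independent signs, hence by $2A\sqrt{\pi/2}\,\xi$, hence by $3A\xi$.
For any convex $F$ it follows that
\[
\E F(U)\le\frac1\kappa\E F(\kappa\xi)+\frac{3A}{\kappa}\E F\Big(\frac{\kappa\bar b}{3A}\Big)\le\E F(\kappa\xi).
\]
Apply this to $F=e^{H_{\theta'}}$, and then apply (\ref{eq:vitale}) with $t_\vartheta=\alpha\kappa(f_\vartheta-f_{\theta'})$.
Since $\alpha\kappa=1/s$ and $\alpha/4-\alpha^2\kappa^2/2=1/(2s^2)$, the right side of (\ref{eq:DV}) is at most $G_\psi(\theta')$.
Thus $\log K\le\E G_\psi(\theta')-\E G_\psi(\theta)=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Fix $S$ and $\theta$.
Put $\eta=1/(2s)$, $\alpha=1-\eta^2$ and $d_\vartheta=f_\vartheta-f_\theta$.
Note that $\eta\le\alpha$ and $c\log\frac1{1-\alpha}=\psi/2$.
With $\phi$ the standard Gaussian density, Theorem \ref{thm:kraft}(a) for $q=p_\theta$ reads, after a shift,
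\[
\int\sup_\vartheta\ \phi(y-\alpha d_\vartheta)\,e^{-\alpha\eta^2\|d_\vartheta\|^2/2-\psi(\vartheta)/2}\,dy\le1.
\]
The channel $y\mapsto(\eta/\alpha)y+\sqrt{1-\eta^2/\alpha^2}\,\xi$ maps $\phi(\cdot-\alpha d)$ to $\phi(\cdot-\eta d)$.
It preserves total mass, and the supremum of the images is at most the image of the supremum.
Consequently
\[
\E\exp\sup_\vartheta\left[\eta\ip\xi{d_\vartheta}-\eta^2\|d_\vartheta\|^2-\psi(\vartheta)/2\right]\le1.
\]
By Jensen's inequality the supremum has non-positive mean.
Multiplying it by two and adding $\psi(\theta)$ gives $G_\psi(\theta)\le\psi(\theta)$.
The last assertion of the theorem follows because $G_\psi=G_0$ for constant $\psi$.
\end{IEEEproof}

Thus a single learner has regret of order $G_\psi(\theta)$ against every $\theta$, regardless of the number of parameters and of the complexity of the class around other hypotheses.
Up to a factor that depends only on $A$, every possible guarantee is implied by one of these.

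\section{Learnable Classes} \label{sec:classes}
Let the label set have $k\ge2$ elements, and let $v_\theta(x)=(\sqrt{p_\theta(y|x)})_y$, a unit vector in $\mathbb R^k$.
For a finitely supported measure $\mu$ on the features, of any total mass, put $\|g\|_\mu^2=\int|g|^2d\mu$.
Consider sets of hypotheses that lie in a ball $\{\theta:\|v_\theta-v_{\theta_0}\|_\mu\le r\}$ and are pairwise more than $r/2$ apart.
Let $M$ be the supremum of the size of such a set over all $\mu$, $r$ and $\theta_0$.
We call $D=\log M$ the \emph{dimension} of the class.
It is Le Cam's dimension, taken uniformly over the features.
By iteration, each ball of radius $r$ is covered by $M^j$ balls of radius $2^{-j}r$.

\begin{theorem} \label{thm:iff}
$R_\infty<\infty$ if and only if $D<\infty$.
More precisely, for a universal constant $C$,
\[
R_\infty\le C(1+D)(D+\log k),\qquad D\le C(1+R_\infty)\log(2+R_\infty).
\]
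\end{theorem}

\begin{IEEEproof}[Proof of the first bound]
By Corollary \ref{cor:main} it suffices to bound $\sum_y\sqrt{q\hat p}$ for any features and any product $q$.
Norms without a subscript are Euclidean over the pairs $(i,y)$.
Let $B$ be a ball of radius $\delta=1/(20M\sqrt k)$ around a hypothesis $\theta_0$.
Write $v_i=v_{\theta_0}(x_i)$, $\Delta_{\theta,i}=v_\theta(x_i)-v_i$ and $E_i=\sup_{\theta\in B}|\Delta_{\theta,i}|$.

\emph{Step 1: the envelope satisfies $k\sum_iE_i^2\le1$.}
Otherwise $W=\sum_iE_i^2>100(M+1)^2\delta^2$.
Choose $\theta_i\in B$ with $|\Delta_{\theta_i,i}|\ge0.9E_i$.
Draw $i_1,\dots,i_{M+1}$ independently with probabilities $E_i^2/W$. Then
\[
\E\sum_{a\ne b}\frac{|\Delta_{\theta_{i_a},i_b}|^2}{E_{i_b}^2}\le\frac{(M+1)^2\delta^2}{W}<\frac1{100}.
\]
Fix a draw for which the sum is below $1/100$, and let $\mu$ be the sum of the point masses $E_{i_a}^{-2}$ at $x_{i_a}$.
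In $\|\cdot\|_\mu$, the $M+1$ hypotheses $\theta_{i_a}$ are within $1.1$ of $\theta_0$ and pairwise at least $0.8$ apart.
This contradicts the definition of $M$.

\emph{Step 2: the contribution of $B$.}
Put $w_i=\sqrt{q_i}$, $\rho=\|w-v\|$ and $\tilde v_i(y)=(v_i(y)^2+E_i^2)^{1/2}$.
By Step 1, $\|\tilde v-v\|\le1$.
The numbers $z_i=\exp(\ip{w_i}{\tilde v_i}-1)$ satisfy $z_i\ge\max\{\ip{w_i}{\tilde v_i},1/e\}$ and
\[
\prod_iz_i=\exp\Big(\frac{k\sum_iE_i^2-\|w-\tilde v\|^2}2\Big)\le\exp\Big(\frac{1-(\rho-1)_+^2}{2}\Big).
\]
Let the $Y_i$ be independent, equal to $y$ with probability $w_i(y)\tilde v_i(y)/z_i$, and equal to a dummy symbol otherwise.
Put $g_{\theta,i}=\Delta_{\theta,i}(Y_i)/\tilde v_i(Y_i)$ and $F_i=E_i/\tilde v_i(Y_i)$, both being zero at the dummy symbol.
Then $|g_{\theta,i}|\le F_i\le1$.
Since $v_\theta/\tilde v\le1+\Delta_\theta/\tilde v\le e^{\Delta_\theta/\tilde v}$ coordinatewise,
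\begin{equation} \label{eq:ball}
\sum_y\sqrt{q(y)\sup_{\theta\in B}p_\theta(y)}\le\Big(\prod_iz_i\Big)\,\E\exp\sup_{\theta\in B}\sum_ig_{\theta,i}.
\end{equation}
Using $\ip{v_i}{\Delta_{\theta,i}}\le0$, $w\le\tilde v+|w-v|$ and $E_i\le\tilde v_i(y)$, we get
\[
\sum_i\E g_{\theta,i}=\sum_i\frac{\ip{w_i}{\Delta_{\theta,i}}}{z_i}\le e\rho,\qquad
\E\|F\|^2\le e\sum_{i,y}\big(E_i^2+|w_i(y)-v_i(y)|E_i\big)\le e(1+\rho).
\]
Let $\varepsilon_i$ be independent signs, and let $\Lambda=\E_\varepsilon\sup_{\theta\in B}\sum_i\varepsilon_ig_{\theta,i}$.
Symmetrization, followed by the bounded differences inequality in $\varepsilon$ \cite{BLM}, bounds the expectation in (\ref{eq:ball}) by $e^{e\rho}\,\E\exp(2\Lambda+2\|F\|^2)$.

Given $Y$, let $\mu$ be the sum of the point masses $\tilde v_i(Y_i)^{-2}$ at $x_i$, over the non-dummy indices.
Then $B$ lies in the $\mu$-ball of radius $\|F\|$ around $\theta_0$, and $\|g_\theta-g_{\theta'}\|\le\|v_\theta-v_{\theta'}\|_\mu$.
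Dudley's chaining bound \cite{BLM} gives
\[
\Lambda\le C\|F\|\sum_{j\ge1}2^{-j}\sqrt{jD}\le C'\sqrt D\,\|F\|.
\]
Hence $2\Lambda+2\|F\|^2\le C'^2D+3\|F\|^2$.
The $F_i^2$ are independent and lie in $[0,1]$, so $\E e^{3\|F\|^2}\le\exp(e^3\,\E\|F\|^2)$.
Altogether, (\ref{eq:ball}) is at most $\exp(C(1+D)-\rho^2/4)$.

\emph{Step 3: summation.}
Cover the class by the $\delta$-balls around a maximal set of centers that are pairwise more than $\delta$ apart.
For an integer $j\ge1$, the centers with $\rho\le j$ lie within $2j$ of any one of them.
Covering by balls of radius $\delta/2$ shows that there are at most $(8j/\delta)^{2D}$ such centers. Thus
\[
\sum_y\sqrt{q\hat p}\le e^{C(1+D)}\sum_{j\ge1}(8j/\delta)^{2D}e^{-(j-1)^2/4}\le e^{C'(1+D)(D+\log k)}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of the second bound]
Put $R=1+R_\infty$.
Take $L\ge2$ hypotheses in a $\mu$-ball of radius $r$ that are pairwise more than $r/2$ apart.
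Rescale so that $\mu$ is a probability measure.
Let $\theta$ be uniform on these hypotheses, and given $\theta$ let $Z_t=(X_t,Y_t)$ be i.i.d.\ with $X_t\sim\mu$ and $Y_t\sim p_\theta(\cdot|X_t)$.
Set $I_t=I(\theta;Y_t|X_t,Z^{t-1})$.
By exchangeability, every learner on $t$ samples has expected total regret at least $tI_t$.
So $I_t\le R/t$.

Each $p_\theta$ is at most $L$ times the uniform mixture.
The elementary inequality $z\log z-z+1\le(2+\log_+z)(\sqrt z-1)^2$ and the convexity of the squared Hellinger distance then give $I_t\le I_1\le a$, where $a=4r^2(2+\log L)$.

Let $n=\lfloor32R/r^2\rfloor$.
The Bayes predictor based on $Z^n$ has expected divergence $I_{n+1}\le r^2/32$ from $p_\theta$.
The same bound holds for its expected squared Hellinger distance.
By Markov's inequality, the hypothesis nearest to it is $\theta$ with probability at least $1/2$.
Fano's inequality now yields
\[
\tfrac12\log L-\log2\le\sum_{t\le n}I_t\le\int_0^n\min\{a,R/u\}\,du\le R\big(1+\log(128(2+\log L))\big).
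\]
This implies $\log L\le CR\log(1+R)$.
\end{IEEEproof}

Having finitely many parameters does not make $D$ finite, as Section \ref{sec:examples} shows.
The difficulty is that $\mu$ may concentrate on features at which the model degenerates.
The next theorem shows that analyticity limits such degeneration uniformly in $\mu$.

\begin{theorem} \label{thm:analytic}
Let the features and the parameters range over compact subsets of Euclidean spaces.
Suppose that, for each $y$, $\sqrt{p_\theta(y|x)}$ extends to a real-analytic function of $(x,\theta)$ near the product of these sets.
Then $D<\infty$, and hence $R_\infty<\infty$.
\end{theorem}

The proof uses three classical facts about convergent power series; see \cite{dJP}.

(i) They form a Noetherian local ring.
By Krull's intersection theorem, a series $\sum_\beta c_\beta(z)\tau^\beta$ lies in the ideal generated by its coefficients.
So it equals $\sum_{\beta\in B}c_\beta(z)V_\beta(\tau,z)$ for a finite set $B$ and convergent series $V_\beta$.

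(ii) The Grauert--Hironaka division theorem.
Order exponents by a positively weighted degree, breaking ties lexicographically, and call the least exponent of a nonzero series its initial exponent.
Given nonzero $h_1,\dots,h_r$, every convergent $V$ equals $\sum_jW_jh_j+V'$ with convergent $W_j$ and $V'$, where no monomial of $V'$ is divisible by the initial monomial of an $h_j$.
We use it with variables $\tau\in\mathbb R^d$ of weight one and further variables $z$ of large weight.
If $h_j(\tau,0)\ne0$ has initial exponent $\beta_j$, the conclusion is that no $\tau$-exponent of $V'$ lies in $\mathcal E_r=\bigcup_{j\le r}(\beta_j+\mathbb N^d)$.

(iii) Dickson's lemma: there is no infinite sequence in $\mathbb N^d$ with $\beta_{r+1}\notin\mathcal E_r$ for all $r$.

\begin{IEEEproof}
\emph{Localization.}
Finiteness of $D$ is equivalent to the doubling property, uniformly in $\mu$: every set can be covered by a bounded number of sets of half its diameter.
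This property passes to subsets, finite unions and finite products of metric spaces.
We may therefore treat each label separately, and cut the features and the parameters into finitely many pieces.
By compactness it suffices to prove the property for a scalar analytic function $f_\theta(x)$ in some neighborhood of a given point, which we take as the origin.

Suppose that it fails in every neighborhood.
Write $\tau=(\theta,\theta_0)\in\mathbb R^d$ and $g(x,\tau)=f_\theta(x)-f_{\theta_0}(x)$.
After rescaling, we obtain measures $\mu_\nu$ with supports shrinking to $0$, and finite sets $T_\nu$ shrinking to $0$ with $|T_\nu|\to\infty$, such that
\begin{equation} \label{eq:bad}
\|g(\cdot,\tau)\|_{\mu_\nu}\le1,\qquad\|g(\cdot,\tau)-g(\cdot,\tau')\|_{\mu_\nu}>\tfrac12\qquad(\tau\ne\tau'\text{ in }T_\nu).
\end{equation}
Below we pass freely to subsequences, and to subsets of $T_\nu$ whose sizes still tend to infinity.
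All bounds are for large $\nu$, with constants $C$ that do not depend on $\nu$.

\emph{Induction hypothesis.}
At stage $r$ we have auxiliary variables $z$, a sequence $z_\nu\to0$, positive numbers $a_1,\dots,a_r$ that depend on $\nu$, and an identity of convergent series
\begin{equation} \label{eq:stage}
g(x,\tau)=\sum_{j\le r}Q_j(x,\tau,z)\,h_j(\tau,z)+H(x,\tau,z).
\end{equation}
Here $h_j(\tau,0)\ne0$ has initial exponent $\beta_j$, and no $\tau$-exponent of $H$ lies in $\mathcal E_r$.
For a series $F$, let $[F]_\nu$ be the $\mu_\nu$-norm of $x\mapsto\sup_\tau|F(x,\tau,z_\nu)|$.
The supremum is over a small complex polydisc, which may shrink from stage to stage but does not depend on $\nu$.
We require, for all $j\le r$ and $\tau\in T_\nu$,
\begin{equation} \label{eq:inv}
a_j|h_j(\tau,z_\nu)|\le C,\qquad[Q_j]_\nu\le Ca_j,\qquad[H]_\nu\le Ca_j.
\end{equation}
At stage $0$ we take $H=g$.

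\emph{Induction step.}
Expand $H=\sum_\beta c_\beta(x,z)\tau^\beta$, and use (i) to write $H=\sum_{\beta\in B}c_\beta(x,z)V_\beta(x,\tau,z)$.
Put
\[
b(x)=\max_{\beta\in B}|c_\beta(x,z_\nu)|,\qquad a_{r+1}=\|b\|_{\mu_\nu}.
\]
If $a_{r+1}=0$ for infinitely many $\nu$, we stop.
Otherwise $a_{r+1}>0$ for large $\nu$, and Cauchy's estimates give $a_{r+1}\le C[H]_\nu\le Ca_j$ for $j\le r$.

By (\ref{eq:bad})--(\ref{eq:inv}), $\|H(\cdot,\tau,z_\nu)\|_{\mu_\nu}\le C$ for $\tau\in T_\nu$.
If $x^*$ is drawn from the probability measure $b^2\mu_\nu/a_{r+1}^2$, then $a_{r+1}H(x^*,\tau,z_\nu)/b(x^*)$ has bounded second moment for each such $\tau$.
By Markov's inequality there is a point $x^*_\nu$ such that
\begin{equation} \label{eq:half}
a_{r+1}\,|H(x_\nu^*,\tau,z_\nu)|/b(x_\nu^*)\le C
\end{equation}
for at least half of the $\tau\in T_\nu$. We keep only these.

Along a subsequence, $c_\beta(x^*_\nu,z_\nu)/b(x^*_\nu)=\gamma_\beta+\zeta_{\beta,\nu}$ for $\beta\in B$, where $\zeta_\nu\to0$ and $\max_\beta|\gamma_\beta|=1$.
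Enlarge the auxiliary variables to $z'=(z,x^*,\zeta)$, with $z'_\nu=(z_\nu,x^*_\nu,\zeta_\nu)\to0$, and define
\[
h_{r+1}(\tau,z')=\sum_{\beta\in B}(\gamma_\beta+\zeta_\beta)V_\beta(x^*,\tau,z).
\]
Then $h_{r+1}(\tau,z'_\nu)=H(x^*_\nu,\tau,z_\nu)/b(x^*_\nu)$, so (\ref{eq:half}) is the first bound of (\ref{eq:inv}) for $j=r+1$.
Letting $\nu\to\infty$ in the Taylor coefficients, we see that $h_{r+1}(\tau,0)$ has no exponent in $\mathcal E_r$.
It has coefficient $\gamma_\beta$ at each $\beta\in B$, so it is nonzero.
Hence $\beta_{r+1}\notin\mathcal E_r$.

By (ii), write $V_\beta=\sum_{j\le r+1}W_{\beta j}h_j+V_\beta'$.
Add $\sum_\beta c_\beta W_{\beta j}$ to $Q_j$, starting from $Q_{r+1}=0$, and replace $H$ by $\sum_\beta c_\beta V'_\beta$.
This preserves (\ref{eq:stage}), and the new $H$ has no $\tau$-exponent in $\mathcal E_{r+1}$.
Each of these sums is bounded by $Cb(x)$ on a small polydisc, so its $[\cdot]_\nu$ is at most $Ca_{r+1}$.
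Since $a_{r+1}\le Ca_j$ for $j\le r$, (\ref{eq:inv}) holds at stage $r+1$.

\emph{Termination.}
By (iii) we stop at some stage $r$.
Along a subsequence, $H(\cdot,\tau,z_\nu)$ then vanishes on the support of $\mu_\nu$.
For $\tau,\tau'\in T_\nu$, (\ref{eq:stage}), (\ref{eq:inv}) and Cauchy's estimates give
\[
\|g(\cdot,\tau)-g(\cdot,\tau')\|_{\mu_\nu}\le C|\tau-\tau'|+C\sum_{j\le r}a_j\,|h_j(\tau,z_\nu)-h_j(\tau',z_\nu)|.
\]
The vectors $(a_jh_j(\tau,z_\nu))_{j\le r}$ lie in a fixed bounded subset of $\mathbb R^r$, while $|T_\nu|\to\infty$ and $T_\nu$ shrinks to $0$.
So the right side tends to zero for suitable pairs $\tau\ne\tau'$.
This contradicts (\ref{eq:bad}).
\end{IEEEproof}

\section{Examples} \label{sec:examples}
\textbf{Linear Regression.}
Let $f_\theta(x)=x^T\theta$, in any dimension and with no bound on $\theta$.
For a sub-sample $S$, let $X$ have the columns $x_i$, $i\in S$, and put
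\[
W_\lambda=I-X^T(XX^T+\lambda I)^{-1}X,\qquad \Sigma_S(\lambda)=-\sum_{i\in S}\log(W_\lambda)_{ii}\qquad(\lambda>0).
\]
The terms of $\Sigma_S(\lambda)$ are the regularized pNML regrets of \cite{BFF}.
The pNML density of $y_i$ is $(W_\lambda)_{ii}$ times its density under the ridge fit to all of $S$.
Hence $c(\theta)=\lambda|\theta|^2/2+b$ is achievable with $b=\max_S\Sigma_S(\lambda)$.

Conversely, suppose that this $c$ is achievable for some $b\ge0$, and put $\lambda'=2\lambda\log2$.
We have
\[
\sup_\theta p_\theta(y)e^{-\lambda'|\theta|^2/2}=(2\pi)^{-|S|/2}e^{-y^TW_{\lambda'}y/2}.
\]
Apply Theorem \ref{thm:kraft}(a) with $\alpha=1/2$ and $q=\mathcal N(0,V^{-1})$, where $V$ is the diagonal part of $W_{\lambda'}$.
With Hadamard's inequality this gives
\[
2^b\ge(\det V)^{1/4}\det\Big(\frac{V+W_{\lambda'}}2\Big)^{-1/2}\ge(\det V)^{-1/4}=e^{\Sigma_S(\lambda')/4}.
\]
Each term of $\Sigma_S(\lambda)$ equals $\log(1+x_i^T(XX^T-x_ix_i^T+\lambda I)^{-1}x_i)$, so $\Sigma_S(\lambda')\ge\Sigma_S(\lambda)/(2\log2)$ by concavity.
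Thus $b\ge\frac14\max_S\Sigma_S(\lambda)$.
For linear regression, the general criterion recovers the measure of \cite{BFF} within a factor of four.

\textbf{Analytic Networks.}
Take any fixed architecture with a softmax output and analytic activations, such as tanh, sigmoid or GELU.
Let its weights and inputs be bounded.
By Theorem \ref{thm:analytic}, its leave-one-out regret per sample is at most $C/N$ on every data set, where $C$ depends only on the architecture and the bounds.
No identifiability or condition on the Fisher information is required.
By exchangeability, $C/N$ also bounds the expected excess log-loss after $N-1$ i.i.d.\ samples from an arbitrary distribution.

\textbf{A Single ReLU Unit.}
Let $x$ lie on the unit circle, and let the log-odds of a binary label be $(w^Tx-t)_+$, with $|w|\le1$ and $|t|\le1$.
On any $L$ points of the circle, the unit can be inactive everywhere, or active at exactly one chosen point.
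Weight the points so that the latter $L$ hypotheses are at distance $1$ from the inactive one.
They are then $\sqrt2$ apart, so $D=\infty$.
By Theorem \ref{thm:iff}, no learner has regret $O(1/N)$ per sample for this three-parameter class.
The same argument applies to an infinitely differentiable activation that vanishes exactly on $(-\infty,0]$.
So analyticity in Theorem \ref{thm:analytic} cannot be weakened to smoothness.

\section{Conclusions} \label{sec:concl}
The sum (\ref{eq:kraft}) plays the role in batch learning that the sums of Kraft and Shtarkov play in coding.
It determines, within a universal constant, the regret of every class and all of its achievable local guarantees.
For bounded regression it reduces to the gain from refitting noise.
This confirms the local learnability conjectured in \cite{BFF}, with the pNML replaced by an iterated learner.
For finite label sets it identifies the classes with regret $O(1/N)$ per sample, and these include all analytic models on compact domains.

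Several questions remain.
The learner of Theorem \ref{thm:kraft} is explicit, but we have no efficient implementation of it for general classes.
The dependence on $A$ in Theorem \ref{thm:reg} and on $D$ in Theorem \ref{thm:iff} is probably not optimal.
Finally, the proof of Theorem \ref{thm:analytic} gives no value for the constant, and it would be useful to bound it in terms of the size of a network.

\begin{thebibliography}{99}

\bibitem{BFF}
K.~Bibas, Y.~Fogel, and M.~Feder, ``A new look at an old problem: A universal learning approach to linear regression,'' in \emph{Proc. ISIT}, 2019, arXiv:1905.04708.

\bibitem{Shtarkov}
Y.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Problemy Peredachi Informatsii}, vol.~23, no.~3, 1987.

\bibitem{FF18}
Y.~Fogel and M.~Feder, ``Universal supervised learning for individual data,'' arXiv:1812.09520, 2018.

\bibitem{FF25}
Y.~Fogel and M.~Feder, ``Leave-one-out learning with log-loss,'' arXiv:2511.12718, 2025.

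\bibitem{FW}
J.~Forster and M.~K. Warmuth, ``Relative expected instantaneous loss bounds,'' \emph{J. Comput. Syst. Sci.}, vol.~64, 2002.

\bibitem{MG}
J.~Mourtada and S.~Ga\"iffas, ``An improper estimator with optimal excess risk in misspecified density estimation and logistic regression,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.

\bibitem{QX}
J.~Qian and J.~Xu, ``Multiplicative oracle inequalities for transductive learning via level-set aggregation,'' arXiv:2603.02043, 2026.

\bibitem{GQ}
P.~Gao and J.~Qian, ``A minimax optimal leave one out bound for bounded losses,'' arXiv:2611.31972, 2026.

\bibitem{LeCam}
L.~Le~Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Ann. Statist.}, vol.~1, 1973.

\bibitem{Birge}
L.~Birg\'e, ``Approximation dans les espaces m\'etriques et th\'eorie de l'estimation,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~65, 1983.

\bibitem{YB}
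Y.~Yang and A.~Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.

\bibitem{BFR}
B.~Bilodeau, D.~J. Foster, and D.~M. Roy, ``Minimax rates for conditional density estimation via empirical entropy,'' \emph{Ann. Statist.}, vol.~51, 2023.

\bibitem{CLMQZ}
S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian, and N.~Zhivotovskiy, ``Ratio covers of convex sets and optimal mixture density estimation,'' arXiv:2602.16142, 2026.

\bibitem{LRS}
T.~Liang, A.~Rakhlin, and K.~Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{Proc. COLT}, 2015.

\bibitem{MVZ}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy, ``Local risk bounds for statistical aggregation,'' arXiv:2306.17151, 2023.

\bibitem{GM}
P.~D. Gr\"unwald and N.~A. Mehta, ``A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity,'' in \emph{Proc. ALT}, 2019.

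\bibitem{VF}
S.~Vituri and M.~Feder, ``Universal batch learning under the misspecification setting,'' arXiv:2405.07252, 2024.

\bibitem{Efron}
B.~Efron, ``The estimation of prediction error: Covariance penalties and cross-validation,'' \emph{J. Amer. Statist. Assoc.}, vol.~99, 2004.

\bibitem{FRS}
D.~J. Foster, A.~Rakhlin, and K.~Sridharan, ``Adaptive online learning,'' in \emph{Proc. NIPS}, 2015.

\bibitem{Mourtada}
J.~Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279, 2023.

\bibitem{Watanabe}
S.~Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem{HK}
E.~Hazan and S.~Kale, ``Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization,'' \emph{J. Mach. Learn. Res.}, vol.~15, 2014.

\bibitem{HZC}
D.~van~der Hoeven, N.~Zhivotovskiy, and N.~Cesa-Bianchi, ``High-probability risk bounds via sequential predictors,'' arXiv:2308.07588, 2023.

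\bibitem{HY}
S.~Hanneke and L.~Yang, ``Minimax analysis of active learning,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.

\bibitem{DvdD}
J.~Denef and L.~van~den Dries, ``$p$-adic and real subanalytic sets,'' \emph{Ann. of Math.}, vol.~128, 1988.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Vitale}
R.~A. Vitale, ``The Wills functional and Gaussian processes,'' \emph{Ann. Probab.}, vol.~24, 1996.

\bibitem{dJP}
T.~de~Jong and G.~Pfister, \emph{Local Analytic Geometry}. Vieweg, 2000.

\end{thebibliography}

\end{document}
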